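\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\ii}{\mathbf{i}}
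\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\title{Sharp convergence estimates for a preconditioned MINRES method\\ for block lower triangular Toeplitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the absolute-value block $\alpha$-circulant preconditioner of Li, Lin, Hon and Wu for symmetrized block lower triangular Toeplitz systems with $N$ block rows and real symmetric $M\times M$ blocks. Their convergence theorem for MINRES requires commuting, diagonally dominant blocks and a parameter $\alpha$ that, for the heat equation, decays polynomially with both step sizes. We prove that $\alpha$ of order $1/\log N$ gives any prescribed convergence rate, regardless of $M$ and of the norms of the blocks. The only assumption is that the symbol has positive definite Hermitian part on the unit circle. Non-commuting blocks are handled by a scaling that leaves the preconditioner unchanged in the commuting case. The logarithm cannot be removed. On the original class of matrices, and as $N\to\infty$ through even values, the worst-case threshold on $\alpha$ for the rate $\delta$ is asymptotic to $2\pi\delta^2/(\sqrt{1-\delta^4}\log N)$. For commuting blocks with a uniformly sectorial symbol, which includes the L1 scheme for sub-diffusion, a fixed $\alpha$ suffices. The analysis extends to variable-coefficient diffusion when the preconditioner is built from a spectrally equivalent spatial matrix.
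\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the block lower triangular Toeplitz (BLTT) system
\begin{equation}\label{eq:bltt}
\cA\mathbf{u}=\mathbf{f},\qquad
\cA=\begin{bmatrix}
A_{(0)}&&&\\
A_{(1)}&A_{(0)}&&\\
\vdots&\ddots&\ddots&\\
A_{(N-1)}&\cdots&A_{(1)}&A_{(0)}
\end{bmatrix},
\end{equation}
where $N\ge2$ and the blocks $A_{(k)}\in\mathbb{R}^{M\times M}$ are symmetric. Such a system appears when all time levels of a discretized heat or sub-diffusion equation are collected in one vector. Then $N$ is the number of time steps and $M$ is the number of spatial unknowns.

The matrix $\cA$ is nonsymmetric, and the eigenvalues of a nonsymmetric matrix do not determine how fast GMRES converges \cite{GPS}. For symmetric matrices, in contrast, the MINRES method \cite{PS} has short recurrences and a convergence bound that involves only the spectrum. Pestana and Wathen \cite{PW} brought scalar Toeplitz systems into the symmetric setting by reversing the order of the equations. McDonald, Pestana and Wathen \cite{MPW} did the same for BLTT systems and used an absolute-value block circulant preconditioner. Pestana \cite{Pestana} analyzed preconditioning by the symmetric part, with a bound governed by the ratio of the imaginary and real parts of the symbol.

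Block $\alpha$-circulant preconditioners were first used without symmetrization. For stable one-step integrators, the eigenvalues of the preconditioned matrix are within $\mathcal{O}(\alpha)$ of one \cite{LN,WZZ}. The GMRES estimates of \cite{LN,LLH} take $\alpha$ of the order of a power of the time step $\tau$, for instance $\tau^{\gamma}$ for sub-diffusion of order $\gamma$ \cite{LLH}. Lin and Hon \cite{LH} obtained a symmetric positive definite (SPD) version for the wave equation by taking a matrix square root. It is called the absolute-value block $\alpha$-circulant (ABAC) preconditioner and is denoted by $\cP_\alpha$.

The work closest to ours is that of Li, Lin, Hon and Wu \cite{LLHW}, who analyzed $\cP_\alpha$ for dense BLTT systems. They assume that the blocks commute and are diagonally dominant with a margin $c_0>0$ (Assumption~\ref{as:old} below). Their main theorem states that MINRES converges at a given rate $\delta\in(0,1)$ if $\alpha\le\min\{\delta^2/\mu,\nu\}$, where
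\begin{equation}\label{eq:old}
\mu=\frac{2(\|A_{(0)}\|-c_0)}{\sigma},\qquad
\nu\le\frac{2c_0\sigma}{(\|A_{(0)}\|-c_0)^2},\qquad
\sigma=\sigma_{\min}(\cA^{1/2})^2 .
\end{equation}
The rate is independent of the grid, but the admissible $\alpha$ is not. For the backward Euler discretization of the heat equation with mesh width $h$, one has $\nu=\mathcal{O}((\tau^{-1}+h^{-2})^{-2})$; see Example~\ref{ex:heat}. This matters in practice, because $\cP_\alpha$ is applied through a similarity transformation with condition number $\alpha^{-(N-1)/N}$. The theorem also excludes the second-order backward difference scheme (BDF2) and the variable-coefficient problems tested in \cite{LLHW}.

Here we determine how small $\alpha$ has to be. Our results are as follows.
\begin{enumerate}
\item Suppose only that $\sum_kA_{(k)}\cos k\theta$ is positive definite for all $\theta$. For non-commuting blocks, define $\cP_\alpha$ after a block diagonal scaling. Then, for every $\alpha\in(0,1)$, each eigenvalue $\lambda$ of the preconditioned matrix satisfies
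\[
|\lambda-\lambda^{-1}|\le \frac{C\alpha}{1-\alpha}\log\frac{N}{1-\alpha}
\]
with an explicit absolute constant $C$. Hence $\alpha$ of order $\delta^2/\log N$ gives the rate $\delta$. If the scaled blocks commute and the symbol takes its values in a fixed sector of half-angle less than $\pi/2$, the logarithm is absent (Theorem~\ref{thm:main}).
\item On the class of \cite{LLHW}, and for even $N\to\infty$, the resulting threshold on $\alpha$ is optimal, including its leading constant. For fixed $\alpha$, the worst-case number of iterations on that class is of exact order $\log^2N$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
\item For the backward Euler, Crank--Nicolson, BDF2 and L1 schemes, the spatial matrix in the preconditioner may be replaced by a spectrally equivalent one. The convergence bound then depends, in addition, only on the equivalence constants (Theorem~\ref{thm:near}).
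\end{enumerate}
The proof in \cite{LLHW} bounds the perturbation of $\cA$ and the inverse of the preconditioner separately. We instead let the circulant parameter vary in the complex unit disc and use Harnack's inequality in the energy norm. What remains is a comparison between a square root and a Hermitian part, which costs only the logarithm of a condition number.

Section~\ref{sec:sym} recalls the symmetrization and states the assumptions. Section~\ref{sec:abac} derives the preconditioner for blocks that need not commute. Section~\ref{sec:conv} contains the convergence analysis and the lower bound. Section~\ref{sec:app} discusses implementation and evaluates the bounds for evolutionary equations, and Section~\ref{sec:concl} concludes the paper.

\section{Symmetrization of the BLTT system}\label{sec:sym}

Let $Y_N$ be the $N\times N$ anti-identity matrix and put $\cY=Y_N\otimes I_M$. Following \cite{MPW}, we replace \eqref{eq:bltt} by
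\begin{equation}\label{eq:sym}
\cY\cA\mathbf{u}=\cY\mathbf{f}.
\end{equation}
The matrix $\cY\cA$ is block Hankel with symmetric blocks, so it is symmetric.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_G=(x^*Gx)^{1/2}$ for $G\succeq0$. We write $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2\ii)$. For symmetric $X$, we put $|X|=(X^2)^{1/2}$. The unit circle is $\TT$, and $m$ is normalized arc length on it. The \emph{symbol} of $\cA$ is the matrix polynomial
\[
g(z)=\sum_{k=0}^{N-1}A_{(k)}z^k,
\]
whose degree we denote by $s$. The hypothesis of \cite{LLHW} is the following.

\begin{assumption}\label{as:old}
(i) $A_{(j)}A_{(k)}=A_{(k)}A_{(j)}$ for all $j,k$. (ii) $A_{(0)}-\sum_{k\ge1}|A_{(k)}|\succeq c_0I$ for a constant $c_0>0$.
\end{assumption}

We replace it by a single condition, in which no uniform lower bound is required.

\begin{assumption}\label{as:new}
$\Re g(e^{\ii\theta})=\sum_{k=0}^{N-1}A_{(k)}\cos k\theta\succ0$ for every real $\theta$.
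\end{assumption}

Averaging over $\theta$ gives $A_{(0)}\succ0$. Thus $\cA$ is nonsingular, and we can introduce the \emph{normalized} blocks and symbol
\[
\tilde A_{(k)}=A_{(0)}^{-1/2}A_{(k)}A_{(0)}^{-1/2},\qquad \tilde g(z)=A_{(0)}^{-1/2}g(z)A_{(0)}^{-1/2}.
\]

\begin{proposition}\label{prop:dom}
Assumption~\ref{as:old}(ii) implies Assumption~\ref{as:new}, and it also implies
\begin{equation}\label{eq:dom}
\|\tilde g(z)-I\|\le1\qquad\text{for all }z\in\TT .
\end{equation}
\end{proposition}

\begin{proof}
Since $A_{(k)}\cos k\theta\succeq-|A_{(k)}|$, we have $\Re g\succeq c_0I$ on $\TT$. For $z\in\TT$, the Cauchy--Schwarz inequality gives
\[
|y^*(g(z)-A_{(0)})x|\le\sum_{k\ge1}\|x\|_{|A_{(k)}|}\|y\|_{|A_{(k)}|}\le\|x\|_{A_{(0)}}\|y\|_{A_{(0)}},
\]
which is \eqref{eq:dom}.
\end{proof}

\section{The ABAC preconditioner without commutativity}\label{sec:abac}

For $\omega\in\mathbb{C}$, let $Z_\omega$ be the $N\times N$ matrix with ones on the subdiagonal, $\omega$ in position $(1,N)$, and zeros elsewhere. Then
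\begin{equation}\label{eq:Z}
Z_\omega^N=\omega I,\qquad Y_NZ_\omega Y_N=Z_\omega^{\tr},\qquad
\|Z_\omega^k\|\le|\omega|^{\lfloor k/N\rfloor}\quad(0<|\omega|\le1).
\end{equation}
Call a square matrix function \emph{regular} if it is holomorphic in a neighbourhood of the closed unit disc. For a regular $\varphi(z)=\sum_{k\ge0}F_kz^k$, put
\[
\varphi[\omega]=\sum_{k\ge0}Z_\omega^k\otimes F_k .
\]
In this notation $\cA=g[0]$, and $\cC_\alpha=g[\alpha]$ is the usual block $\alpha$-circulant approximation of $\cA$. From now on, $\alpha\in(0,1)$. The Poisson kernel is $\Pi_\alpha(\omega)=(1-\alpha^2)/|\omega-\alpha|^2$.

\begin{lemma}\label{lem:calc}
Let $\varphi$ be regular.
\begin{itemize}
\item[(a)] The map $\varphi\mapsto\varphi[\omega]$ is linear and multiplicative, and the function $\omega\mapsto\varphi[\omega]$ is regular. The spectrum of $\varphi[\omega]$ is the union of the spectra of $\varphi(z)$ over $z^N=\omega$.
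\item[(b)] For $\omega\in\TT$, the matrix $\varphi[\omega]$ is unitarily similar to $\operatorname{blockdiag}(\varphi(z))_{z^N=\omega}$.
\item[(c)] We have $\varphi[\alpha]=\int_\TT\Pi_\alpha(\omega)\varphi[\omega]\,dm(\omega)$ and $\|\varphi[\alpha]\|\le\max_\TT\|\varphi\|$. If $\Re\varphi$ is positive (semi)definite on $\TT$, then $\Re\varphi[\omega]$ is positive (semi)definite for all $|\omega|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiplicativity is the Cauchy product of two series. Because $Z_\omega^{n+jN}=\omega^jZ_\omega^n$, the entries of $\varphi[\omega]$ are power series in $\omega$ with radius of convergence greater than one. The characteristic polynomial of $Z_\omega$ is $z^N-\omega$. A Schur form of $Z_\omega$ therefore makes $\varphi[\omega]$ block triangular, with diagonal blocks $\varphi(z)$, $z^N=\omega$. For $\omega\in\TT$, the matrix $Z_\omega$ is unitary and its Schur form is diagonal. This proves (a) and (b). Part (c) follows from (b) and Poisson's formula.
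\end{proof}

A matrix $X$ with $\Re X\succ0$ has a unique square root $X^{1/2}$ with spectrum in the open right half-plane. This root is real when $X$ is real, and taking it commutes with similarity and with transposition \cite[Chapter~1]{Higham}. Its inverse is
\begin{equation}\label{eq:int}
X^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(tI+X)^{-1}\,dt .
\end{equation}
We write $X^{\pm\tr/2}$ for $(X^{\pm1/2})^\tr$.

Under Assumption~\ref{as:new}, Poisson's formula gives $\Re\tilde g\succ0$ on the closed disc. Hence $\tilde g^{-1}$ and $\tilde g^{\pm1/2}$ are regular. Put
\[
\cD=I_N\otimes A_{(0)},\qquad \tilde\cC_\omega=\tilde g[\omega]=\cD^{-1/2}g[\omega]\cD^{-1/2}.
\]
By Lemma~\ref{lem:calc} and the uniqueness of the square root,
\begin{equation}\label{eq:root}
\Re\tilde\cC_\omega\succ0,\qquad \tilde\cC_\omega^{-1}=\tilde g^{-1}[\omega],\qquad \tilde\cC_\omega^{\pm1/2}=\tilde g^{\pm1/2}[\omega]\qquad(|\omega|\le1).
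\end{equation}

\begin{definition}\label{def:P}
The ABAC preconditioner for \eqref{eq:sym} is the SPD matrix
\[
\cP_\alpha=\cX^\tr\cX,\qquad \cX=\tilde\cC_\alpha^{1/2}\cD^{1/2}.
\]
\end{definition}

If the blocks commute, then $\cD$ commutes with $\cC_\alpha$ and $\cX=\cC_\alpha^{1/2}$. In that case $\cP_\alpha=\cC_\alpha^{\tr/2}\cC_\alpha^{1/2}$ is exactly the preconditioner of \cite{LLHW}. The scaling by $\cD$ plays a role similar to that of the mass matrix normalization in \cite{LLH}.

\section{Convergence analysis of the MINRES method}\label{sec:conv}

Assumption~\ref{as:new} is in force throughout this section. We abbreviate
\[
\cC=\tilde\cC_\alpha,\qquad \cH=\Re\cC,\qquad
\cV=\cH^{1/2}\cC^{-1/2},\qquad \cW=\cH^{1/2}\cC^{-\tr/2},\qquad K_\alpha=\|\cV\|^2 .
\]

\subsection{Properties of $\cC^{1/2}$}

The number $K_\alpha$ is the best constant in the inequality $\|x\|_\cH^2\le K_\alpha\|\cC^{1/2}x\|^2$. Inequalities of this type belong to the square root problem of Kato \cite{Kato}, and they do not hold with a universal constant \cite{McIntosh}. We first record some symmetries and then estimate $K_\alpha$.

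\begin{lemma}\label{lem:VW}
We have $\cY\cC^{\pm1/2}\cY=\cC^{\pm\tr/2}$ and $\cW=\cY\cV\cY$. Moreover,
\[
\|\cV x\|^2+\|\cW x\|^2\le(K_\alpha+1)\|x\|^2\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Z} and the symmetry of the blocks, $\cY\cC\cY=\cC^\tr$, and hence $\cY\cH\cY=\cH$. Taking square roots gives the two identities. Next, $\cV\cW^\tr=\cH^{1/2}\cC^{-1}\cH^{1/2}$ is the inverse of $\cH^{-1/2}\cC\cH^{-1/2}$, which is the identity plus a skew-symmetric matrix. So $\|\cV\cW^\tr\|\le1$, and
\[
\left\|\begin{bmatrix}\cV\\ \cW\end{bmatrix}\right\|^2
=\left\|\begin{bmatrix}\cV\cV^\tr&\cV\cW^\tr\\ \cW\cV^\tr&\cW\cW^\tr\end{bmatrix}\right\|\le K_\alpha+1 . \qedhere
\]
\end{proof}

Define the increasing function
\begin{equation}\label{eq:Phi}
\Phi(\kappa)=\log\kappa+2\log(1+\log\kappa)+17,\qquad\kappa\ge1 .
\end{equation}
The next proof uses the energy identity for a contraction semigroup and a splitting of the integral \eqref{eq:int}. Logarithmic losses of a similar kind are known in the theory of admissible observation operators \cite{Zwart}. We need the precise leading constant.

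\begin{lemma}\label{lem:log}
If $\kappa\ge\|\cC\|\,\|\cC^{-1}\|$, then $K_\alpha+1\le\Phi(\kappa)/(2\pi)$.
\end{lemma}

\begin{proof}
We may take $\kappa=\|\cC\|\,\|\cC^{-1}\|$. Fix a real unit vector $x$. For $t>0$, put $y=(tI+\cC)^{-1}x$ and $\psi(t)=\|y\|_\cH$. Expanding $\|(tI+\cC)y\|^2=1$ gives
\[
t^2\|y\|^2+2t\psi(t)^2+\|\cC y\|^2=1 .
\]
Thus $\|y\|\le1/t$ and $\|\cC y\|\le1$. Since $\psi(t)^2=y^\tr\cC y$, it follows that
\begin{equation}\label{eq:psi1}
\psi(t)^2\le\|\cC^{-1}\|,\qquad \psi(t)^2\le\|\cC\|/t^2 .
\end{equation}

Let $e(v)=\|e^{-v\cC}x\|_\cH$ for $v\ge0$. We have $\frac{d}{dv}\|e^{-v\cC}x\|^2=-2e(v)^2$, so $\int_0^\infty e(v)^2dv=1/2$. Also $y=\int_0^\infty e^{-tv}e^{-v\cC}x\,dv$, so $\psi(t)\le\int_0^\infty e^{-tv}e(v)\,dv$. Hilbert's integral inequality \cite[Chapter~IX]{HLP} now gives
\begin{equation}\label{eq:psi2}
\int_0^\infty\psi(t)^2dt\le\int_0^\infty\!\!\int_0^\infty\frac{e(v)e(v')}{v+v'}\,dv\,dv'\le\pi\int_0^\infty e(v)^2dv=\frac\pi2 .
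\end{equation}

Put $u=1+\log\kappa$, $\beta=32u/\pi$, $t_0=1/(\beta\|\cC^{-1}\|)$ and $t_1=\beta\|\cC\|$. Then
\[
L:=\log(t_1/t_0)=\log\kappa+2\log u+2\log(32/\pi)\le3u+2\le5u .
\]
By \eqref{eq:int}, $\|\cV x\|\le\frac1\pi\int_0^\infty t^{-1/2}\psi(t)\,dt$. We use \eqref{eq:psi1} on $(0,t_0)$ and on $(t_1,\infty)$. On $(t_0,t_1)$ we use the Cauchy--Schwarz inequality and \eqref{eq:psi2}. The result is
\[
\|\cV x\|\le\frac1\pi\left(\frac2{\sqrt\beta}+\sqrt{\frac{\pi L}{2}}+\frac2{\sqrt\beta}\right)=\frac{\sqrt L+u^{-1/2}}{\sqrt{2\pi}} .
\]
Hence $2\pi K_\alpha\le L+2\sqrt5+1$. Finally, $2\log(32/\pi)+2\sqrt5+1+2\pi<17$.
\end{proof}

Because of the normalization, the condition number of $\cC$ can be bounded without reference to the blocks.

\begin{lemma}\label{lem:cond}
We have $\|\cC\|\,\|\cC^{-1}\|\le2(2s+1)N/(1-\alpha)$. If \eqref{eq:dom} holds, then $\|\cC\|\le2$ and $\|\cC^{-1}\|\le N/(1-\alpha)$.
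\end{lemma}

\begin{proof}
Let $\varphi=\sum F_kz^k$ be regular, with $F_0=I$ and $\Re\varphi\succeq0$ on $\TT$. For $k\ge1$ we have $F_k=2\int_\TT\bar z^k\,\Re\varphi\,dm$, and therefore
\[
|y^*F_kx|\le2\int_\TT\|x\|_{\Re\varphi}\|y\|_{\Re\varphi}\,dm\le2\|x\|\,\|y\| .
\]
This applies to $\tilde g$, and also to $\tilde g^{-1}$, since $\Re(X^{-1})=X^{-*}(\Re X)X^{-1}$. With \eqref{eq:Z} and \eqref{eq:root} we get
\[
\|\cC\|\le1+2s,\qquad \|\cC^{-1}\|\le2\sum_{k\ge0}\alpha^{\lfloor k/N\rfloor}=\frac{2N}{1-\alpha}.
\]

Under \eqref{eq:dom}, write $\tilde g(z)=I-z\varphi(z)$ with a polynomial $\varphi$ such that $\|\varphi\|\le1$ on $\TT$. Then $\cC=I-(Z_\alpha\otimes I)\varphi[\alpha]$. The two factors commute, and $\|\varphi[\alpha]\|\le1$ by Lemma~\ref{lem:calc}(c). So $\|\cC\|\le2$, and the Neumann series gives $\|\cC^{-1}\|\le\sum_{k\ge0}\|Z_\alpha^k\|\le N/(1-\alpha)$.
\end{proof}

A sector condition, familiar from the Helson--Szeg\H{o} theorem \cite{HS}, removes the logarithm.

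\begin{lemma}\label{lem:sector}
Suppose that the normalized blocks commute and that, for some $\vartheta\in[0,\pi/2)$,
\begin{equation}\label{eq:sector}
\pm\Im g(z)\preceq\tan\vartheta\;\Re g(z)\qquad\text{for all }z\in\TT .
\end{equation}
Then $K_\alpha\le\sec\vartheta$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:sector} is invariant under congruence, so it holds for $\tilde g$. For $z\in\TT$, the matrix $\tilde g(z)$ is normal, and its eigenvalues $\xi$ satisfy $|\xi|\le\sec\vartheta\,\Re\xi$. By Lemma~\ref{lem:calc}(b), the same is true of $\tilde\cC_\omega$ for $\omega\in\TT$. Thus $\|(\tilde\cC_\omega^{1/2})^*x\|^2\le\sec\vartheta\;x^*(\Re\tilde\cC_\omega)x$. For real $x$, Lemma~\ref{lem:calc}(c), \eqref{eq:root} and Jensen's inequality give
\[
\|\cC^{\tr/2}x\|^2\le\int_\TT\Pi_\alpha(\omega)\,\|(\tilde\cC_\omega^{1/2})^*x\|^2\,dm(\omega)\le\sec\vartheta\,\|x\|_\cH^2 .
\]
Consequently,
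\[
\|x\|_\cH^2=(\cC^{\tr/2}x)^\tr(\cC^{1/2}x)\le\sqrt{\sec\vartheta}\,\|x\|_\cH\,\|\cC^{1/2}x\| . \qedhere
\]
\end{proof}

\subsection{Convergence analysis}

We use the standard convergence estimate for MINRES.

\begin{lemma}[\cite{ESW}]\label{lem:minres}
Let $A$ be real symmetric and let $P$ be SPD. Suppose that the spectrum of $P^{-1}A$ lies in $[-b,-a]\cup[a,b]$ with $0<a<b$. Then the residuals $\br_k=\mathbf{b}-A\mathbf{x}_k$ of MINRES with preconditioner $P$ for $A\mathbf{x}=\mathbf{b}$ satisfy
\[
\|\br_k\|_{P^{-1}}\le2\left(\frac{b-a}{b+a}\right)^{\lfloor k/2\rfloor}\|\br_0\|_{P^{-1}} .
\]
\end{lemma}

The $P^{-1}$-norm is the one that MINRES minimizes, and all our residual estimates are stated in it. In \cite{LLHW}, this lemma and the theorem deduced from it are written with $\|P^{-1}\br_k\|$. We read that theorem in the $P^{-1}$-norm, where the lemma is valid. The comparison of the eigenvalue bounds does not depend on this point.

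The next lemma is a matrix form of Harnack's inequality.

\begin{lemma}\label{lem:harnack}
Let $F$ be regular with $\Re F\succeq0$ on $\TT$, and put $c_\alpha=2\alpha/(1-\alpha)$. Then, for all vectors $x$ and $y$,
\[
|y^*(F(\alpha)-F(0))x|\le c_\alpha\,\|x\|_{\Re F(\alpha)}\,\|y\|_{\Re F(\alpha)} .
\]
\end{lemma}

\begin{proof}
For $\omega\in\TT$ we have $2\alpha/(\omega-\alpha)=2\sum_{k\ge1}\alpha^k\bar\omega^k$. Termwise integration gives
\[
F(\alpha)-F(0)=\int_\TT\frac{2\alpha}{\omega-\alpha}\,\Re F(\omega)\,dm(\omega).
\]
Since $|\omega-\alpha|\le1+\alpha$, the modulus of the kernel is at most $c_\alpha\Pi_\alpha(\omega)$. Hence
\[
|y^*(F(\alpha)-F(0))x|\le c_\alpha\int_\TT\Pi_\alpha(\omega)\,\|x\|_{\Re F(\omega)}\|y\|_{\Re F(\omega)}\,dm(\omega).
\]
Now apply the Cauchy--Schwarz inequality and the identity $\int_\TT\Pi_\alpha\,\Re F\,dm=\Re F(\alpha)$.
\end{proof}

By Definition~\ref{def:P} and Lemma~\ref{lem:VW}, the matrix $\cP_\alpha^{-1}\cY\cA$ is similar to the real symmetric matrix
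\begin{equation}\label{eq:S}
\cS=\cX^{-\tr}\cY\cA\cX^{-1}=\cY\cB,\qquad \cB=\cC^{-1/2}\tilde\cC_0\,\cC^{-1/2}.
\end{equation}
In the limit $\alpha=0$ this reduces to $\cS=\cY$, as observed in \cite{LH}. We shall estimate both $\cB-I$ and $\cB^{-1}-I$. The second estimate keeps the spectrum away from the origin even when the first one is large.

\begin{lemma}\label{lem:spec}
Every eigenvalue $\lambda$ of $\cP_\alpha^{-1}\cY\cA$ satisfies $|\lambda-\lambda^{-1}|\le c_\alpha(K_\alpha+1)$.
\end{lemma}

\begin{proof}
Let $\cS x=\lambda x$ with a real unit vector $x$, and put $y=\cY x$. Then $\cB x=\lambda y$ and $\cB^{-1}y=\lambda^{-1}x$. Therefore
\begin{equation}\label{eq:split}
\lambda-\lambda^{-1}=y^\tr(\cB-I)x-x^\tr(\cB^{-1}-I)y .
\end{equation}
By Lemma~\ref{lem:VW}, $\|\cW y\|=\|\cV x\|$ and $\|\cV y\|=\|\cW x\|$.

We have $\cB-I=\cC^{-1/2}(\tilde\cC_0-\tilde\cC_\alpha)\cC^{-1/2}$. Lemma~\ref{lem:harnack} with $F(\omega)=\tilde\cC_\omega$ gives
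\[
|y^\tr(\cB-I)x|\le c_\alpha\|\cC^{-\tr/2}y\|_\cH\,\|\cC^{-1/2}x\|_\cH=c_\alpha\|\cW y\|\,\|\cV x\|=c_\alpha\|\cV x\|^2 .
\]
Likewise, $\cB^{-1}-I=\cC^{1/2}(\tilde\cC_0^{-1}-\tilde\cC_\alpha^{-1})\cC^{1/2}$. By \eqref{eq:root}, Lemma~\ref{lem:harnack} also applies to $F(\omega)=\tilde\cC_\omega^{-1}$. The Hermitian part of this function at $\omega=\alpha$ is
\[
\cG=\cC^{-\tr}\cH\cC^{-1}=\cC^{-1}\cH\cC^{-\tr}.
\]
Thus
\[
|x^\tr(\cB^{-1}-I)y|\le c_\alpha\|\cC^{\tr/2}x\|_\cG\,\|\cC^{1/2}y\|_\cG=c_\alpha\|\cW x\|\,\|\cV y\|=c_\alpha\|\cW x\|^2 .
\]
Insert the two bounds in \eqref{eq:split} and use Lemma~\ref{lem:VW}.
\end{proof}

We can now state the main theorem. Put
\[
q(\eps)=\frac{\eps}{\sqrt{4+\eps^2}},\qquad \eps_\delta=\frac{2\delta^2}{\sqrt{1-\delta^4}} .
\]
The function $q$ is increasing, and $q(\eps_\delta)=\delta^2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:new} hold and let $\alpha\in(0,1)$. Let $\cP_\alpha$ be as in Definition~\ref{def:P} and $\Phi$ as in \eqref{eq:Phi}. Define $\eps$ by any of the following formulas that applies.
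\begin{itemize}
\item[(a)] Without further assumptions, and with $s\le N-1$ the degree of the symbol,
\[
\eps=\frac{\alpha}{\pi(1-\alpha)}\,\Phi\!\left(\frac{2(2s+1)N}{1-\alpha}\right).
\]
\item[(b)] If \eqref{eq:dom} holds, and in particular under Assumption~\ref{as:old}(ii),
\[
\eps=\frac{\alpha}{\pi(1-\alpha)}\,\Phi\!\left(\frac{2N}{1-\alpha}\right).
\]
\item[(c)] If the normalized blocks commute and \eqref{eq:sector} holds with $\vartheta<\pi/2$,
\[
\eps=\frac{2\alpha}{1-\alpha}\,(1+\sec\vartheta).
\]
\end{itemize}
Then every eigenvalue $\lambda$ of $\cP_\alpha^{-1}\cY\cA$ satisfies $|\lambda-\lambda^{-1}|\le\eps$. For any initial guess, the residuals $\br_k=\cY\mathbf{f}-\cY\cA\mathbf{u}_k$ of MINRES with preconditioner $\cP_\alpha$ satisfy
\begin{equation}\label{eq:rate}
\|\br_k\|_{\cP_\alpha^{-1}}\le2\,q(\eps)^{\lfloor k/2\rfloor}\,\|\br_0\|_{\cP_\alpha^{-1}} .
\end{equation}
In particular, if $\delta\in(0,1)$ and $\eps\le\eps_\delta$, then
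\begin{equation}\label{eq:delta}
\|\br_k\|_{\cP_\alpha^{-1}}\le2\,\delta^{k-1}\,\|\br_0\|_{\cP_\alpha^{-1}}\qquad\text{for all }k\ge1 .
\end{equation}
This is so whenever $\alpha\le\pi\delta^2/\Phi(8N^2)$, and in case (b) whenever $\alpha\le\pi\delta^2/\Phi(4N)$.
\end{theorem}

\begin{proof}
In each of the three cases,
\begin{equation}\label{eq:epsK}
c_\alpha(K_\alpha+1)\le\eps .
\end{equation}
This follows from Lemmas~\ref{lem:log} and~\ref{lem:cond} in cases (a) and (b), and from Lemma~\ref{lem:sector} in case (c). Lemma~\ref{lem:spec} now gives the eigenvalue bound. Equivalently, $|\lambda|\in[a,b]$, where
\[
a=\tfrac12\bigl(\sqrt{4+\eps^2}-\eps\bigr),\qquad b=\tfrac12\bigl(\sqrt{4+\eps^2}+\eps\bigr).
\]
Since $(b-a)/(b+a)=q(\eps)$, Lemma~\ref{lem:minres} yields \eqref{eq:rate}. Estimate \eqref{eq:delta} follows because $2\lfloor k/2\rfloor\ge k-1$.

Finally, $\Phi\ge17$, so each of the last two conditions implies $\alpha<1/2$. The argument of $\Phi$ is then at most $8N^2$ in case (a) and at most $4N$ in case (b). Hence $\eps\le2\delta^2\le\eps_\delta$.
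\end{proof}

\begin{remark}
None of the values of $\eps$ involves $M$, $\|A_{(0)}\|$ or $c_0$. Under Assumption~\ref{as:old}(ii) we also have $\cH\succeq(c_0/\|A_{(0)}\|)I$. So the argument of $\Phi$ in (b) may be replaced by $2\|A_{(0)}\|/c_0$, and this ratio then enters only through its logarithm. The bound based on \eqref{eq:old} can be the better one if $\cA$ is close to a multiple of the identity. This is not the case for the fine grids of Section~\ref{sec:app}.
\end{remark}

\subsection{Sharpness of the estimate}

We now show that the logarithm in Theorem~\ref{thm:main}(b) is a property of the method. Block bidiagonal matrices suffice for this purpose. The last step of the proof is the classical construction of a worst-case residual from Chebyshev points; see, e.g., \cite{Greenbaum}.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ be even, let $\alpha\in(0,1)$, and put
\[
\eps_*=\frac{\alpha\sqrt{1-\alpha}}{\pi}\log N .
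\]
For every $j\ge1$ there is a block bidiagonal system \eqref{eq:bltt} with $M=2j+2$ that satisfies Assumption~\ref{as:old} with $c_0=1$ and for which MINRES with preconditioner $\cP_\alpha$ and zero initial guess gives
\[
\|\br_{2j+1}\|_{\cP_\alpha^{-1}}\ge q(\eps_*)^j\,\|\br_0\|_{\cP_\alpha^{-1}}>0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the scalar case.} Let $M=1$ and $g(z)=1-\rho z$ with $\rho\in(-1,1)$. Then $\cC=I-\rho Z_\alpha$ and $\cA=\cC+\alpha\rho\,e_1e_N^\tr$. The matrix \eqref{eq:S} becomes
\[
S(\rho)=Y_N+\alpha\rho\,ww^\tr,\qquad w=\cC^{-\tr/2}e_N=Y_N\cC^{-1/2}e_1 .
\]
We have $(\lambda I-Y_N)^{-1}=(\lambda I+Y_N)/(\lambda^2-1)$. The determinant formula for a rank-one update therefore gives
\[
\det(\lambda I-S(\rho))=(\lambda^2-1)^{N/2-1}(\lambda^2-t\lambda-d),\qquad t=\alpha\rho\|w\|^2,
\]
with $d=1+\alpha\rho\,w^\tr Y_Nw$. Setting $\lambda=0$ shows that $d=\det\cA/\det\cC=(1-\alpha\rho^N)^{-1}$. Hence $S(\rho)$ has the eigenvalues
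\[
\lambda_\pm(\rho)=\tfrac12\bigl(t\pm\sqrt{t^2+4d}\bigr),
\]
which depend continuously on $\rho$.

Write $(1-z)^{-1/2}=\sum_{n\ge0}b_nz^n$, where $b_n=4^{-n}\binom{2n}{n}$. Then $\cC^{-1/2}e_1=\sum_nb_n\rho^nZ_\alpha^ne_1$. Since $N$ is even,
\[
\|w\|^2=\sum_{n=0}^{N-1}\rho^{2n}\Bigl(\sum_{i\ge0}(\alpha\rho^N)^i\,b_{n+iN}\Bigr)^2\ge\sum_{n=0}^{N-1}\rho^{2n}b_n^2 .
\]
In particular, $t$ is odd in $\rho$ and $d$ is even in $\rho$, so that $\lambda_-(-\rho)=-\lambda_+(\rho)$.

Wallis' inequality gives $b_n^2\ge1/(\pi(n+1))$, and thus $\sum_{n<N}b_n^2>\pi^{-1}\log N$. We may therefore fix $\rho_*\in(0,1)$ so close to one that $t/\sqrt d\ge\eps_*$ at $\rho=\rho_*$. Put $a=\lambda_+(-\rho_*)$ and $b=\lambda_+(\rho_*)$. Then $0<a<b$ and, with $t$ and $d$ evaluated at $\rho_*$,
\[
q_*:=\frac{b-a}{b+a}=\frac{t}{\sqrt{t^2+4d}}=q\bigl(t/\sqrt d\bigr)\ge q(\eps_*).
\]

\emph{Step 2: the block system.} Let $T$ be the Chebyshev polynomial of degree $j$ transplanted to $[a^2,b^2]$. Let $x_0,\dots,x_j$ be the points of this interval at which $|T|=1$. By the intermediate value theorem, there are $\rho_i\in[-\rho_*,\rho_*]$ with $\lambda_+(\rho_i)=\sqrt{x_i}$. Then also $\lambda_-(-\rho_i)=-\sqrt{x_i}$. Take
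\[
A_{(0)}=\frac{I}{1-\rho_*},\qquad
A_{(1)}=-\frac{\operatorname{diag}(\rho_0,-\rho_0,\dots,\rho_j,-\rho_j)}{1-\rho_*},
\]
and let all other blocks vanish. Assumption~\ref{as:old} holds with $c_0=1$. Up to a permutation, $\cS$ is the direct sum of the matrices $S(\pm\rho_i)$. It therefore has orthonormal eigenvectors $v_i^\pm$ for the eigenvalues $\pm\sqrt{x_i}$.

\emph{Step 3: the right-hand side.} Let $\ell_0,\dots,\ell_j$ be the Lagrange polynomials for the nodes $x_i$. The origin lies outside $[a^2,b^2]$, so the numbers $\ell_i(0)$ alternate in sign, as do the numbers $T(x_i)$. Hence
\[
\Lambda:=\sum_i|\ell_i(0)|=|T(0)|=\tfrac12\bigl(q_*^j+q_*^{-j}\bigr)\le q_*^{-j}.
\]
Put $\omega_i=|\ell_i(0)|/\Lambda$, and choose $\mathbf{f}$ so that $\cX^{-\tr}\br_0=\sum_i\sqrt{\omega_i/2}\,(v_i^++v_i^-)$. Then $\|\br_0\|_{\cP_\alpha^{-1}}=1$.

We have $\cX^{-\tr}\br_{2j+1}=p(\cS)\cX^{-\tr}\br_0$ for a real polynomial $p$ of degree at most $2j+1$ with $p(0)=1$. The even part of $p$ is $p_e(\lambda^2)$, where $\deg p_e\le j$ and $p_e(0)=1$. It follows that
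\[
\|\br_{2j+1}\|_{\cP_\alpha^{-1}}^2=\sum_i\omega_i\,\frac{p(\sqrt{x_i})^2+p(-\sqrt{x_i})^2}{2}
\ge\sum_i\omega_i\,p_e(x_i)^2\ge\Bigl(\sum_i\omega_i|p_e(x_i)|\Bigr)^2\ge\Lambda^{-2}.
\]
The last inequality holds because $\sum_i\ell_i(0)p_e(x_i)=p_e(0)=1$. Since $\Lambda^{-1}\ge q_*^j\ge q(\eps_*)^j$, the theorem follows.
\end{proof}

Let $\zeta_N(\delta)$ be the supremum of all $\zeta\in(0,1)$ with the following property: \eqref{eq:delta} holds for every $\alpha\in(0,\zeta]$, every $M$, and every system with $N$ block rows that satisfies Assumption~\ref{as:old}. This is the best threshold, depending only on $N$ and $\delta$, that the main theorem of \cite{LLHW} could have.

\begin{corollary}\label{cor:sharp}
Let $N\to\infty$ through even integers.
\begin{itemize}
\item[(a)] For fixed $\delta\in(0,1)$,
\[
\zeta_N(\delta)=(1+o(1))\,\frac{2\pi\delta^2}{\sqrt{1-\delta^4}\,\log N}.
\]
\item[(b)] Fix $\alpha\in(0,1)$ and $\mathrm{tol}\in(0,1)$. Consider the number of iterations needed to reduce the $\cP_\alpha^{-1}$-norm of the residual by the factor $\mathrm{tol}$. Its maximum over all $M$ and all systems satisfying Assumption~\ref{as:old} is of exact order $\log^2N$.
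\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $\alpha=c/\log N$ with a constant $c>0$. Both $\eps_*$ and the number $\eps$ of Theorem~\ref{thm:main}(b) tend to $c/\pi$. Suppose first that $c<\pi\eps_\delta$. Since $\eps$ increases with $\alpha$, Theorem~\ref{thm:main} gives $\zeta_N(\delta)\ge c/\log N$ for large $N$. Suppose next that $c>\pi\eps_\delta$. For large $N$ we have $q(\eps_*)>\delta^2$, and so $q(\eps_*)^j>2\delta^{2j}$ for large $j$. By Theorem~\ref{thm:lower}, \eqref{eq:delta} then fails at $k=2j+1$. Hence $\zeta_N(\delta)\le c/\log N$.

(b) We have $\log(1/q(\eps))=\frac12\log(1+4/\eps^2)$, and both $\eps$ and $\eps_*$ are of order $\log N$. By \eqref{eq:rate}, $\mathcal{O}(\log^2N)$ iterations are enough. By Theorem~\ref{thm:lower}, $2j+1$ iterations are not enough for some system whenever $1\le j<\frac12\eps_*^2\log(1/\mathrm{tol})$.
\end{proof}

\begin{remark}
The matrices in Theorem~\ref{thm:lower} come from a standard scheme. The Crank--Nicolson method for $u'+\xi u=f$ with $\xi=\frac2\tau\frac{1-\rho}{1+\rho}>0$ has the normalized symbol $1-\rho z$. The lower bound is nevertheless a worst-case statement, and a particular problem may converge faster.
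\end{remark}

\subsection{Preconditioners built from a nearby matrix}

For variable diffusion coefficients, \cite{LLHW} builds the preconditioner from a constant-coefficient problem, and supports this choice by experiments. We now prove a convergence estimate for it.

Let $M_h$, $L_h$ and $\hat L_h$ be SPD matrices such that
\begin{equation}\label{eq:equiv}
(1-\eta)\hat L_h\preceq L_h\preceq(1+\eta)\hat L_h,\qquad0\le\eta<1 .
\end{equation}
Let $p_1$ and $p_2$ be real polynomials of degree less than $N$ that satisfy, on $\TT$,
\begin{equation}\label{eq:scheme}
\Re p_1\ge0,\qquad\Re p_2\ge0,\qquad\Re(p_1+p_2)>0,\qquad\Re(p_1\overline{p_2})\ge0 .
\end{equation}
The two symbols
\[
g=p_1M_h+p_2L_h,\qquad \hat g=p_1M_h+p_2\hat L_h
\]
then satisfy Assumption~\ref{as:new}.

\begin{theorem}\label{thm:near}
Assume \eqref{eq:equiv} and \eqref{eq:scheme}, and let $\alpha\in(0,1)$. Let $\cA$ have the symbol $g$, and let $\hat\cP_\alpha$ be the ABAC preconditioner for the symbol $\hat g$. Let $\hat\eps$ be any value of $\eps$ that Theorem~\ref{thm:main} provides for $\hat g$, and put $\chi=(1+\eta)/(1-\eta)$. Then every eigenvalue $\lambda$ of $\hat\cP_\alpha^{-1}\cY\cA$ satisfies
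\[
\frac{1-\eta}{1+\chi\hat\eps}\le|\lambda|\le(1+\eta)(1+\hat\eps).
\]
Consequently, MINRES with preconditioner $\hat\cP_\alpha$ for \eqref{eq:sym} satisfies
\[
\|\br_k\|_{\hat\cP_\alpha^{-1}}\le2\left(\frac{R-1}{R+1}\right)^{\lfloor k/2\rfloor}\|\br_0\|_{\hat\cP_\alpha^{-1}},\qquad R=\chi(1+\hat\eps)(1+\chi\hat\eps).
\]
\end{theorem}

\begin{proof}
The congruence by $\hat g(0)^{-1/2}$ preserves the hypotheses and the preconditioned spectrum. We may thus assume that $p_1(0)M_h+p_2(0)\hat L_h=I$. Then $M_h$ and $\hat L_h$ commute.

Let $z\in\TT$. In a common orthonormal eigenbasis, $\hat g(z)$ is diagonal with entries $p_1\xi+p_2\xi'$, where $\xi>0$ and $\xi'>0$ are eigenvalues of $M_h$ and $\hat L_h$. The last condition in \eqref{eq:scheme} gives $|p_1\xi+p_2\xi'|\ge|p_2|\xi'$. Therefore $|p_2|\,\|\hat L_h^{1/2}\hat g^{-1/2}\|^2\le1$. By \eqref{eq:equiv}, the regular function $\varphi=\hat g^{-1/2}g\,\hat g^{-1/2}$ satisfies
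\[
\|\varphi-I\|=|p_2|\,\|\hat g^{-1/2}(L_h-\hat L_h)\hat g^{-1/2}\|\le\eta\qquad\text{on }\TT .
\]
Moreover, $\Re g\preceq(1+\eta)\Re\hat g$ on $\TT$.

Put $\hat\cC=\hat g[\alpha]$, $\cC_\alpha=g[\alpha]$, $\cE=\Re\cC_\alpha$ and $\cF=\varphi[\alpha]=\hat\cC^{-1/2}\cC_\alpha\hat\cC^{-1/2}$. By Lemma~\ref{lem:calc},
\[
\|\cF\|\le1+\eta,\qquad\|\cF^{-1}\|\le(1-\eta)^{-1},\qquad\cE\preceq(1+\eta)\Re\hat\cC .
\]
The last inequality, together with Lemma~\ref{lem:VW} and \eqref{eq:epsK} for $\hat g$, shows that
\begin{equation}\label{eq:near}
c_\alpha\|\hat\cC^{-\tr/2}y\|_\cE\,\|\hat\cC^{-1/2}x\|_\cE\le(1+\eta)\hat\eps\,\|x\|\,\|y\| .
\end{equation}

As in \eqref{eq:S}, $\hat\cP_\alpha^{-1}\cY\cA$ is similar to the symmetric matrix $\cY\hat\cB$, where $\hat\cB=\hat\cC^{-1/2}\cA\hat\cC^{-1/2}$. The numbers $|\lambda|$ are thus the singular values of $\hat\cB$. Lemma~\ref{lem:harnack} with $F(\omega)=g[\omega]$ and \eqref{eq:near} give $\|\hat\cB-\cF\|\le(1+\eta)\hat\eps$. Hence $\|\hat\cB\|\le(1+\eta)(1+\hat\eps)$.

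For the inverse, $\hat\cB^{-1}-\cF^{-1}=\hat\cC^{1/2}(\cA^{-1}-\cC_\alpha^{-1})\hat\cC^{1/2}$. Lemma~\ref{lem:harnack} with $F(\omega)=g[\omega]^{-1}$ gives, for real $x$ and $y$,
\begin{align*}
|y^\tr(\hat\cB^{-1}-\cF^{-1})x|
&\le c_\alpha\|\cC_\alpha^{-\tr}\hat\cC^{\tr/2}y\|_\cE\,\|\cC_\alpha^{-1}\hat\cC^{1/2}x\|_\cE\\
&=c_\alpha\|\hat\cC^{-\tr/2}\cF^{-\tr}y\|_\cE\,\|\hat\cC^{-1/2}\cF^{-1}x\|_\cE
\le\frac{(1+\eta)\hat\eps}{(1-\eta)^2}\,\|x\|\,\|y\| .
\end{align*}
So $\|\hat\cB^{-1}\|\le(1+\chi\hat\eps)/(1-\eta)$. The residual estimate follows from Lemma~\ref{lem:minres}.
\end{proof}

\section{Applications}\label{sec:app}

In this section we evaluate the bounds for the two families of equations considered in \cite{LLHW}. All numbers below follow from the theorems and refer to exact arithmetic. Experiments with the preconditioner can be found in \cite{LLHW}.

\subsection{Implementations}

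Let $D_\alpha=\operatorname{diag}(\alpha^{n/N})_{n=0}^{N-1}$ and $\mathbb{F}=N^{-1/2}[e^{2\pi\ii nj/N}]_{n,j=0}^{N-1}$. Put $z_j=\alpha^{1/N}e^{-2\pi\ii j/N}$. Then $Z_\alpha=D_\alpha^{-1}\mathbb{F}\operatorname{diag}(z_j)\mathbb{F}^*D_\alpha$, and \eqref{eq:root} gives
\[
\tilde\cC_\alpha^{-1/2}=(D_\alpha^{-1}\mathbb{F}\otimes I)\,\operatorname{blockdiag}\bigl(\tilde g(z_j)^{-1/2}\bigr)_{j=0}^{N-1}\,(\mathbb{F}^*D_\alpha\otimes I).
\]
If the blocks are diagonalized by a fast sine transform, this is the algorithm of \cite{LLHW}, and one application of $\cP_\alpha^{-1}$ costs $\mathcal{O}(MN\log MN)$ operations. For general blocks, one needs the actions of $N$ independent inverse square roots, and we make no claim about their cost. Theorem~\ref{thm:near} is then the practical route, since only $M_h$ and $\hat L_h$ have to be diagonalized by a fast transform.

\subsection{Heat equations}

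Consider $M_hu'+L_hu=f$ with SPD mass and stiffness matrices. With the starting values moved to the right-hand side, the symbol is $p_1M_h+p_2L_h$, where
\[
\begin{array}{lll}
\text{backward Euler:}&p_1=(1-z)/\tau,&p_2=1,\\[2pt]
\text{Crank--Nicolson:}&p_1=(1-z)/\tau,&p_2=(1+z)/2,\\[2pt]
\text{BDF2 }(N\ge3):&p_1=(3-4z+z^2)/(2\tau),&p_2=1.
\end{array}
\]
All three pairs satisfy \eqref{eq:scheme}. Indeed, $\Re(p_1\overline{p_2})=0$ on $\TT$ for Crank--Nicolson, and $\Re p_1(e^{\ii\theta})=(1-\cos\theta)^2/\tau$ for BDF2. For the first two schemes we have $-A_{(0)}\preceq A_{(1)}\preceq A_{(0)}$, so \eqref{eq:dom} holds and Theorem~\ref{thm:main}(b) applies. BDF2 violates Assumption~\ref{as:old}(ii) for small $\tau$, but Theorem~\ref{thm:main}(a) applies with $s=2$.

\begin{example}\label{ex:heat}
Take $\alpha=10^{-2}$ and $N\le10^6$. Theorem~\ref{thm:main} gives $\eps<0.12$ for backward Euler and Crank--Nicolson, and $\eps<0.13$ for BDF2. By \eqref{eq:rate}, twelve iterations reduce the residual by a factor of at least $10^6$, on any spatial mesh.

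For comparison, consider \eqref{eq:old} for backward Euler on the unit square, with $\tau=1/N$, $M_h=I$ and the five-point Laplacian $L_h=-\Delta_h$. Here $c_0\le\lambda_{\min}(L_h)\le2\pi^2$. Applying $\cA$ to $(1,2,\dots,N)^\tr\otimes v$, where $v$ is the lowest eigenvector of $L_h$, gives $\sigma\le\sigma_{\min}(\cA)\le\sqrt3+2\pi^2$. Since $\|A_{(0)}\|=\tau^{-1}+8h^{-2}\cos^2(\pi h/2)$, we obtain $\nu=\mathcal{O}((\tau^{-1}+h^{-2})^{-2})$. Already for $h=2^{-8}$ this gives $\nu<10^{-8}$.
\end{example}

\begin{example}
Let $M_h=I$, and let $L_h$ be the central difference discretization of $-\nabla\cdot(a\nabla)$ with $0<a_{\min}\le a(\mathbf{x})\le a_{\max}$. Then $a_{\min}(-\Delta_h)\preceq L_h\preceq a_{\max}(-\Delta_h)$. The choice $\hat L_h=-\frac12(a_{\min}+a_{\max})\Delta_h$ satisfies \eqref{eq:equiv} with
\[
\eta=\frac{a_{\max}-a_{\min}}{a_{\max}+a_{\min}}<1 .
\]
So Theorem~\ref{thm:near} applies to every such coefficient.

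In \cite[Example~2]{LLHW}, the scheme is Crank--Nicolson, $400\le a\le441$, and $\hat L_h$ is built from the mean value of $a$. Thus $\eta\le41/400$. For $\alpha=10^{-2}$ and $N\le10^6$, Theorem~\ref{thm:near} gives $(R-1)/(R+1)<0.23$ for every $h$.
\end{example}

\subsection{Non-local evolutionary equations}

Now replace $u'$ by the Caputo derivative of order $\gamma\in(0,1)$ and use the L1 scheme \cite{LX}. Put
\[
d_k=(k+1)^{1-\gamma}-k^{1-\gamma}=(1-\gamma)\int_0^1(k+t)^{-\gamma}dt,\qquad w_k=d_{k-1}-d_k .
\]
The sequence $(d_k)$ is convex and decreases to zero, and $d_0=1$. Hence $(w_k)$ is positive and decreasing, and $\sum_{k>n}w_k=d_n$. The symbol is $p_1M_h+L_h$, where
\[
p_1(z)=\frac{\ell(z)}{\tau^\gamma\,\Gamma(2-\gamma)},\qquad \ell(z)=1-\sum_{k=1}^{N-1}w_kz^k .
\]

\begin{lemma}\label{lem:L1}
For all $N\ge2$ and $z\in\TT$, we have $\Re\ell(z)>0$ and $|\Im\ell(z)|\le\frac{6\pi}{1-\gamma}\,\Re\ell(z)$.
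\end{lemma}

\begin{proof}
First, $\Re\ell\ge d_{N-1}>0$ on $\TT$. The coefficients are real, so it suffices to consider $z=e^{\ii\theta}$ with $0<\theta\le\pi$. Let $n=\lceil2\pi/\theta\rceil$, so that $n\ge2$ and $2\pi\le n\theta\le3\pi$. Since $\sum_{k=1}^nkw_k=n^{1-\gamma}-nd_n$,
\[
|\Im\ell(z)|\le\theta\sum_{k=1}^nkw_k+d_n\le\theta n^{1-\gamma}\le3\pi n^{-\gamma}.
\]

Sums of $\cos k\theta$ over consecutive integers have modulus at most $1/\sin(\theta/2)$. By summation by parts, $|\sum_{k=n}^{N-1}w_k\cos k\theta|\le w_n/\sin(\theta/2)$, where the sum is empty if $n\ge N$. The integral formula for $d_k$ gives $d_n\ge\frac{n-1}{n}d_{n-1}$, that is, $w_n\le d_{n-1}/n$. Also $n\sin(\theta/2)\ge n\theta/\pi\ge2$. Therefore
\[
\Re\ell(z)\ge1-\sum_{k=1}^{n-1}w_k-\frac{w_n}{\sin(\theta/2)}\ge\frac{d_{n-1}}2\ge\frac{1-\gamma}2\,n^{-\gamma}. \qedhere
\]
\end{proof}

\begin{corollary}
For the L1 scheme with SPD matrices $M_h$ and $L_h$, and for every $\alpha\in(0,1)$, the conclusions of Theorem~\ref{thm:main} hold with
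\[
\eps=\frac{40\,\alpha}{(1-\alpha)(1-\gamma)} .
\]
Under \eqref{eq:equiv}, the conclusions of Theorem~\ref{thm:near} hold with $\hat\eps$ equal to this number. In both cases, a fixed $\alpha$ gives a convergence rate independent of $M$ and $N$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:L1}, condition \eqref{eq:scheme} holds with $p_2=1$, and \eqref{eq:sector} holds with $\tan\vartheta=6\pi/(1-\gamma)$. The normalized blocks commute, as shown at the start of the proof of Theorem~\ref{thm:near}. Finally, $1+\sec\vartheta\le20/(1-\gamma)$, and the bounds in both theorems remain valid when $\eps$ is increased.
\end{proof}

\section{Conclusions}\label{sec:concl}

For BLTT systems with real symmetric blocks whose symbol has positive definite Hermitian part on the unit circle, MINRES with the ABAC preconditioner attains any prescribed rate once $\alpha$ is a small multiple of $1/\log N$. Neither commutativity nor diagonal dominance is needed, and the spatial mesh plays no role in the choice of $\alpha$. On the class of \cite{LLHW}, and for even $N$, this threshold is asymptotically exact. A fixed $\alpha$ suffices for the L1 scheme, and the analysis covers variable-coefficient diffusion with a constant-coefficient preconditioner.

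Two questions remain. For dense symbols that satisfy only Assumption~\ref{as:new}, our upper and lower bounds on the threshold differ asymptotically by a factor of two. Also, the leap-frog scheme for the wave equation studied in \cite{LH} does not satisfy Assumption~\ref{as:new}, so it is not covered by our results.

\end{document}
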